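# THE ORDER OF CONVERGENCE OF THE MORÉ–THUENTE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The line search of Moré and Thuente switches among cubic, quadratic, secant, and bisection steps. We determine its order of convergence, in exact arithmetic, when its second stage converges without terminating to a minimizer with positive second derivative. For $C^3$ functions the order is at least $2^{1/3}$, and this bound is attained. For $C^5$ functions with nonzero third and fourth derivatives at the minimizer, the behavior is decided by the sign of the fourth derivative. If it is positive, the order is $\sqrt{2+\sqrt2}$. If it is negative, every third step is eventually a bisection, the intervals shrink only linearly, and the order is $2^{1/3}$ or $3^{1/3}$. We extend this classification to analytic functions with vanishing third or fourth derivative. We also give a trial value selection that uses the same data and the same safeguard and, under the same convergence assumption, shrinks the intervals with order $2.269\ldots$ for $C^7$ functions.

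## 1 Introduction

Let $\phi$ be continuously differentiable on $[0,\infty)$ with $\phi'(0)<0$, and let $\mu$ and $\eta$ lie in $(0,1)$. The search algorithm of Moré and Thuente [10] looks for a step $\alpha>0$ with

$$\phi(\alpha)\le\phi(0)+\mu\phi'(0)\alpha \tag{1.1}$$

and

$$|\phi'(\alpha)|\le\eta|\phi'(0)|. \tag{1.2}$$

Versions of this algorithm are used in L-BFGS-B, SciPy, and PETSc. It generates nested intervals $I_k$ and normally obtains each trial value by comparing the minimizers of two interpolating polynomials. As a safeguard, it bisects whenever two trials fail to shorten the interval enough.

The trial values do not depend on $\eta$. We may therefore set $\eta=0$ and ask how fast the search approaches its limit $\alpha^*$. Let $e_k$ be the distance from $\alpha^*$ to the endpoint of $I_k$ with the lower function value. We say that $\{e_k\}$, and the search, has *order* $\tau>1$ if there are positive constants $c_1$ and $c_2$ with

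$$c_1\tau^k\le\log(1/e_k)\le c_2\tau^k \tag{1.3}$$

for all large $k$. When $\phi''(\alpha^*)>0$, the number of evaluations needed to satisfy (1.1) and (1.2) is then

$$\frac{\log\log(1/\eta)}{\log\tau}+O(1),\qquad \eta\to0. \tag{1.4}$$

Our problem is to find $\tau$. The secant method has order $1.618\ldots$ and cubic interpolation has order $2$, so one might expect the safeguard to fall idle and the order to lie between these numbers. This is correct for only one sign of $\phi^{(4)}(\alpha^*)$. For the other sign the search is slower than the secant method, even on strictly convex analytic functions.

Earlier analyses of this type of search concern termination. Al-Baali and Fletcher [1], Moré and Sorensen [9], and Moré and Thuente [10] give conditions under which an acceptable step is found. We know of no rate for the algorithm of [10] beyond the linear rate enforced by the safeguard. The recent bounds of Chewi, Bubeck, and Salim [4] and of Orseau and Hutter [12] are for other searches under weaker assumptions, and they also correspond to linear rates.

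Tamir [13] and Barzilai and Ben-Tal [3] determined the orders of unsafeguarded searches that interpolate at the most recent points. Their results do not apply when the interpolant and the nodes depend on comparisons. Hager [6] recognized that bisection can interfere with interpolation, and designed a bracketing scheme that retains order $2$. For the length of the bracket, the double secant step of Hager and Zhang [7] has order $1.55$ per evaluation, and the root-finding methods of Alefeld, Potra, and Shi [2] reach $1.67$. The closest precedent for our argument is the work of Dowell and Jarratt [5], who found the order of the Illinois method by following the signs of its errors.

All of our rates assume exact arithmetic and Assumption A of Section 2: the search reaches its second stage, does not terminate when $\eta=0$, and has $\phi''(\alpha^*)>0$. They describe accurate searches and say nothing about the first few trials. In Section 2 we find when the safeguard acts, and prove that the order is at least $2^{1/3}$ if $\phi$ is $C^3$.

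Section 3 contains the main result. If $\phi$ is $C^5$ and $\phi'''(\alpha^*)\ne0$, then

$$\tau=\begin{cases}\sqrt{2+\sqrt2}\approx1.848 & \text{if }\phi^{(4)}(\alpha^*)>0,\\[2pt] 2^{1/3}\approx1.260\ \text{ or }\ 3^{1/3}\approx1.442 & \text{if }\phi^{(4)}(\alpha^*)<0.\end{cases}$$

In the second case the search bisects at every third step forever. We also treat analytic functions for which one of these derivatives vanishes.

Section 4 shows that the loss can be removed without changing the updating rules or the safeguard. A slightly displaced interpolation step gives order $2$ with two nodes and $C^5$ functions. With $C^7$ functions and the three nodes that the search already stores, it gives order $2.269\ldots$. These orders hold for the lengths of the intervals as well.

Section 5 shows that each of the three orders displayed above occurs for an open interval of starting values, and identifies some common objective functions on which the search is slow.

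## 2 The Search Algorithm near a Minimizer

The algorithm of [10] has two stages. The second begins at the first trial value that satisfies (1.1) and has $\phi'>0$, and it is the only stage that we need. It maintains an interval whose endpoints $\alpha_l$ and $\alpha_u$, in either order, satisfy

$$\phi(\alpha_l)\le\phi(\alpha_u),\qquad \phi'(\alpha_l)(\alpha_u-\alpha_l)<0. \tag{2.1}$$

Given a trial value $\alpha_t$, write $f_l,f_t$ for the values of $\phi$ and $g_l,g_t$ for the values of $\phi'$ at $\alpha_l,\alpha_t$. Let $H$ be the cubic that matches all four values, $Q$ the quadratic that matches $f_l,g_l,f_t$, and $S$ a quadratic that matches $g_l,g_t$. Their local minimizers are $\alpha_c$, $\alpha_q$, and $\alpha_s$. Set $\delta=0.66$.

**Search Algorithm.** Given $I_k$ and the trial value $\alpha_t=\alpha_k$, determine $I_{k+1}$ and $\alpha_{k+1}$ as follows.

*Case 1:* $f_t>f_l$. The new pair of endpoints is $(\alpha_l,\alpha_t)$. Select $\alpha_c$ if it is closer to $\alpha_l$ than $\alpha_q$ is, and $\frac12(\alpha_c+\alpha_q)$ otherwise.

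*Case 2:* $f_t\le f_l$ and $g_tg_l<0$. The new pair is $(\alpha_t,\alpha_l)$. Select whichever of $\alpha_c$ and $\alpha_s$ is farther from $\alpha_t$.

*Case 3:* $f_t\le f_l$, $g_tg_l>0$, and $|g_t|\le|g_l|$. The new pair is $(\alpha_t,\alpha_u)$. If $H\to+\infty$ in the direction $\alpha_t-\alpha_l$ and $\alpha_c$ lies beyond $\alpha_t$, select whichever of $\alpha_c$ and $\alpha_s$ is closer to $\alpha_t$. Otherwise select $\alpha_s$. Shorten the move from $\alpha_t$, if necessary, to length $\delta|\alpha_u-\alpha_t|$.

*Safeguard:* If $|I_{k+1}|\ge\delta|I_{k-1}|$, then $\alpha_{k+1}$ is the midpoint of $I_{k+1}$ and is called a *bisection step*. Otherwise $\alpha_{k+1}$ is the selected point and is called an *interpolation step*.

There is a fourth case, with $|g_t|>|g_l|$ and the update of Case 3. It cannot occur on an interval where $\phi$ is strictly convex, so we omit its selection rule.

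We use three facts from [10, Section 3], which hold however the trial values are chosen inside the intervals. The update preserves (2.1), each interval contains a zero of $\phi'$, and $\alpha_l$ satisfies (1.1). Since the safeguard gives $|I_{k+3}|\le\delta|I_k|$, the intervals of a nonterminating search shrink to a stationary point $\alpha^*>0$. In particular, the second stage terminates for every $\eta>0$.

**Assumption A.** With $\eta=0$ the search reaches its second stage and does not terminate. The function $\phi$ is $C^3$ near the limit $\alpha^*$, and $\phi''(\alpha^*)>0$.

The rules above are unaffected by a translation or reflection of the variable, and by an increasing affine change of $\phi$. In local arguments we therefore use the variable $x=\alpha-\alpha^*$ and normalize so that $\phi(x)=\frac12x^2+O(x^3)$. We write $l,u,t,c,q,s$ for the $x$-coordinates of $\alpha_l,\alpha_u,\alpha_t,\alpha_c,\alpha_q,\alpha_s$, with a subscript for the iteration when needed. Thus $e_k=|l_k|$. We set $h=\max\{|l|,|t|\}$, and write $v\asymp w$ if $|v/w|$ is bounded away from zero and infinity.

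Let $l^+$ be the new value of $l$, and let $t^+$ be the selected point. The selection rules have a simple local form in terms of the *multiplier* $\lambda=t^+/l^+$.

**Theorem 2.1** *Let $\phi$ be $C^3$ near a stationary point $\alpha^*$ with $\phi''(\alpha^*)>0$. There is a constant $M>0$ such that, for every sufficiently short interval around $\alpha^*$ that satisfies (2.1) and every interior trial value $t\ne0$, one of Cases 1–3 holds and*

$$|t^+|\le M|lt|. \tag{2.2}$$

*Moreover,*

$$\lambda=\begin{cases}\max\{c/l,\ (c+q)/(2l)\}&\text{in Case 1},\\ \min\{c/t,\ s/t\}&\text{in Case 2},\\ \max\{c/t,\ s/t\}&\text{in Case 3}.\end{cases} \tag{2.3}$$

**Proof.** On a short interval $\phi'$ is increasing, so $lu<0$ and the fourth case is excluded. Also, as the interval shrinks,

$$\phi(x)\le\phi(y)\quad\text{implies}\quad |x|\le(1+o(1))|y|. \tag{2.4}$$

The leading coefficient of $H$ is the divided difference $\gamma=\phi[l,l,t,t]$, which is bounded. Since $H'$ and $S'$ agree at $l$ and $t$,

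$$H'(x)=S'(x)+3\gamma(x-l)(x-t). \tag{2.5}$$

The linear function $S'$ interpolates $\phi'$ at $l$ and $t$, so $S'(0)=O(lt)$. Hence $H'(0)=O(lt)$. By Rolle's theorem, $Q'$ interpolates $\phi'$ at $l$ and at a point between $l$ and $t$, so $Q'(0)=O(lh)$. Each $P\in\{H,Q,S\}$ has $P''=1+O(h)$ on $[-h,h]$, and therefore its local minimizer is

$$-(1+O(h))\,P'(0). \tag{2.6}$$

Thus $c$ and $s$ are $O(lt)$. In Case 1, (2.4) gives $h=O(t)$, so $q=O(lt)$ too. All ratios in (2.3) are therefore small, and the formulas for Cases 1 and 2 restate the selection rules.

In Case 3, $t$ lies between $l$ and $0$, and both $c$ and $s$ lie beyond $t$. Setting $x=s$ in (2.5) shows that $s-c$ has the sign of $\gamma$. If $H\to-\infty$ in the direction $t-l$, it follows that $s$ is the closer of the two points to $t$. Hence the closer point is always selected. The move has length $(1+o(1))|t|$, while (2.4) gives $\delta|u-t|>1.3|t|$, so the move is not shortened. This proves (2.3) and (2.2). ■

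A negative multiplier puts the next trial value across the minimizer from $l^+$. Case 2 favors this outcome, but Cases 1 and 3 work against it. We next show that the safeguard acts exactly when two successive steps fail to cross.

**Theorem 2.2** *Under Assumption A the following statements hold for all large $k$.*

*(a) If $\alpha_k$ is an interpolation step, then $t_k=o(l_k)$. Case 2 holds if $l_kt_k<0$, and Case 3 holds if $l_kt_k>0$.*

*(b) If $\alpha_k$ is a bisection step, then $l_k=o(t_k)$, $l_kt_k<0$, and Case 1 holds.*

*(c) The ratio $|I_{k+1}|/|I_k|$ is $\frac12$ in Case 1, $o(1)$ in Case 2, and $1-o(1)$ in Case 3.*

*(d) The step $\alpha_{k+1}$ is a bisection step if and only if Case 3 holds at iterations $k-1$ and $k$.*

**Proof.** Since $l_k$ is either $l_{k-1}$ or $t_{k-1}$, part (a) follows from (2.2). After an interpolation step, $l_{k+1}=t_k$ and $u_{k+1}$ is either $l_k$ or $u_k$. By (2.4) we then have $l_{k+1}=o(u_{k+1})$.

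A bisection step halves the interval. Since $\delta>\frac12$, it is followed by at least two interpolation steps. In particular, a bisection step $\alpha_k$ is preceded by an interpolation step, so $l_k=o(u_k)$ and $t_k\sim\frac12u_k$. This proves (b), and shows that $l_k=o(u_k)$ along the whole sequence.

The new length is $|l_k|+|t_k|$ in Case 2 and $|u_k|+|t_k|$ in Case 3, which gives (c). The product of two successive ratios is at least $\delta$ exactly when both come from Case 3, which gives (d). ■

Eventually, then, $e_k$ is nonincreasing and $\phi'(\alpha_k)\asymp t_k$. Moreover $|t_k|\ge e_{k+1}$, with equality for the interpolation steps, and these satisfy (1.1). Thus (1.3) implies (1.4). We can also bound the order from below.

**Theorem 2.3** *Under Assumption A there is a $c_1>0$ such that $\log(1/e_k)\ge c_12^{k/3}$ for all large $k$.*

**Proof.** The sequence $y_k=-\log(Me_k)$ is eventually positive and nondecreasing. If $\alpha_k$ and $\alpha_{k+1}$ are both interpolation steps, then $t_k=l_{k+1}$ and $t_{k+1}=l_{k+2}$, so (2.2) gives $y_{k+2}\ge y_{k+1}+y_k$.

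Write B for a bisection step and I for an interpolation step. Every B is followed by II, so a tail of the sequence of steps can be cut into blocks II, BII, and BIII. These blocks multiply $y_k$ by at least $2$, $2$, and $3$, respectively. Since $3>2^{4/3}$, a block of length $i$ multiplies $y_k$ by at least $2^{i/3}$. ■

## 3 Order of Convergence

Theorem 2.2 shows that the course of the search is determined by the signs of the multipliers, which we now compute. Let $a_i$ be the Taylor coefficients of the normalized function, so that

$$\phi(x)=\tfrac12x^2+a_3x^3+a_4x^4+\cdots.$$

By reflecting the variable if necessary, we arrange that $a_3\ge0$.

**Assumption B.** Either $\phi$ is $C^5$ near $\alpha^*$ and $a_3a_4\ne0$, or $\phi$ is analytic near $\alpha^*$ and is not a polynomial of degree at most three there.

Let $m$ be the smallest index $i\ge4$ with $a_i\ne0$, and set $p=m-2$. Let $n=3$ if $a_3>0$ and $n=m$ if $a_3=0$. The generic values are $n=3$, $m=4$, and $p=2$.

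**Theorem 3.1** *Let Assumption B hold, let $l$ and $t$ be nonzero, and let $h\to0$. If $t/l\to0$, then*

$$s/t\sim na_nl^{n-2},\qquad c/t\sim-2(p-1)a_ml^p.$$

*If $l/t\to0$, then*

$$q/l\sim2a_nt^{n-2},\qquad c/l\sim-2(p-1)a_mt^p.$$

**Proof.** The interpolation errors are

$$\begin{aligned}\phi'(x)-S'(x)&=\phi'[l,t,x]\,(x-l)(x-t),\\ \phi(x)-Q(x)&=\phi[l,l,t,x]\,(x-l)^2(x-t),\\ \phi(x)-H(x)&=\phi[l,l,t,t,x]\,(x-l)^2(x-t)^2.\end{aligned}$$

Differentiate the last two, set $x=0$, and apply (2.6). This gives

$$\begin{aligned}s&=(1+O(h))\;lt\,\phi'[l,t,0],\\ q&=(1+O(h))\,\big(l(l+2t)\,\phi[l,l,t,0]-l^2t\,\phi[l,l,t,0,0]\big),\\ c&=(1+O(h))\,\big(-2lt(l+t)\,\phi[l,l,t,t,0]+l^2t^2\,\phi[l,l,t,t,0,0]\big).\end{aligned} \tag{3.1}$$

The first divided differences in these three formulas tend to $3a_3$, $a_3$, and $a_4$, and the other two are bounded. This proves the result when $a_3a_4\ne0$.

For analytic $\phi$, recall that a divided difference of order $r$ of $x^i$ is the sum of all monomials of degree $i-r$ in the nodes. If $t/l\to0$, it follows that

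$$\phi'[l,t,0]\sim na_nl^{n-3},\qquad \phi[l,l,t,t,0]\sim(m-3)a_ml^{m-4}.$$

If $l/t\to0$, it follows that

$$\phi[l,l,t,0]\sim a_nt^{n-3},\qquad \phi[l,l,t,t,0]\sim(m-3)a_mt^{m-4}.$$

The second terms in $q$ and $c$ are $O(l^2t\,h^{n-4})$ and $O(l^2t^2h^{m-5})$. In the limits under consideration they are smaller than the first terms by a factor $O(\min\{|l|,|t|\}/h)$. ■

To pass from error relations to orders we use the following observation. Let $A$ be an irreducible nonnegative matrix with spectral radius $\Lambda>1$, and let $Y_i$ be nonnegative vectors. Then

$$Y_{i+1}=AY_i+O(i)\ \text{ and }\ \|Y_i\|/i\to\infty\quad\text{imply}\quad\|Y_i\|\asymp\Lambda^i. \tag{3.2}$$

Indeed, let $v_i$ be the inner product of $Y_i$ with a positive left eigenvector of $A$. The increments of $\Lambda^{-i}v_i$ are $O(i\Lambda^{-i})$, so $v_i=v\Lambda^i+O(i)$ for some constant $v$. The growth condition forces $v>0$.

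The search has two kinds of limiting behavior. We call it *free* if it takes finitely many bisection steps and $|I_k|$ has the same order as $e_k$. We call it *trapped* if eventually $l_k$ has a fixed sign and exactly every third step is a bisection step, with $|I_{k+3}|/|I_k|\to\frac12$. Define

$$\rho_1=\frac{1+\sqrt{1+4p}}2,\qquad \rho_2=\left(\frac{p+2+\sqrt{p^2+4}}2\right)^{1/2},\qquad \rho_3=\Big(p+1+\sqrt{p^2+(p+1)^2}\Big)^{1/3}.$$

**Theorem 3.2** *Under Assumptions A and B the search is either free or trapped, and its order is given by Table 3.1. A dash means that the behavior cannot occur. Where two trapped orders are listed, the first applies if $l_k$ is eventually positive and the second if $l_k$ is eventually negative.*

Table 3.1: Orders of the search

| Coefficients | Order if free | Order if trapped |
|---|---|---|
| $a_3>0$, $m$ even, $a_m>0$ | $\rho_2$ | – |
| $a_3>0$, $m$ even, $a_m<0$ | – | $2^{1/3}$, $(p+1)^{1/3}$ |
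| $a_3>0$, $m$ odd, $a_m>0$ | $\rho_2$ | $2^{1/3}$, $(p+1)^{1/3}$ |
| $a_3>0$, $m$ odd, $a_m<0$ | $\rho_3$ | – |
| $a_3=0$ | $\rho_1$ | $(p+1)^{1/3}$ |

**Proof.** We first show that the sequence of cases is eventually periodic, and then compute the order of each cycle. Throughout, $k$ is large enough for Theorems 2.1, 2.2, and 3.1 to apply.

Assume that $a_3>0$, and set $b=(-1)^ma_m$. Label an iteration by its case and by the sign of $l$; for example, $2_+$ means Case 2 with $l>0$. By Theorem 3.1, $c=o(q)$ in Case 1 and $c=o(s)$ in Cases 2 and 3. The choice in (2.3) is thus decided by the sign of $q/l\sim2a_3t$ or of $s/t\sim3a_3l$. Table 3.2 records the outcome.

Table 3.2: Transitions for $a_3>0$

| State | Sign of $t$ | $t^+$ | Size of $t^+$ | Sign of $t^+$ | Next state |
|---|---|---|---|---|---|
| $1_+$ | $-$ | $c$ | $lt^p$ | that of $-b$ | $2_+$ if $b>0$; $3_+$ if $b<0$ |
| $1_-$ | $+$ | $\frac12(c+q)$ | $lt$ | $-$ | $3_-$ |
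| $2_+$ | $-$ | $c$ | $l^pt$ | that of $a_m$ | $2_-$ if $a_m>0$; $3_-$ if $a_m<0$ |
| $2_-$ | $+$ | $s$ | $lt$ | $-$ | $2_+$ |
| $3_+$ | $+$ | $s$ | $lt$ | $+$ | $3_+$ |
| $3_-$ | $-$ | $c$ | $l^pt$ | that of $b$ | $2_-$ if $b>0$; $3_-$ if $b<0$ |

By Theorem 2.2 there is just one exception to the last column: the second of two consecutive states $3_\pm$ is followed by $1_\pm$, with the same sign.

If $b>0$, every state leads to $2_+$. From there the search repeats the cycle $(2_+,2_-)$ if $a_m>0$, and the cycle $(2_+,3_-,2_-)$ if $a_m<0$. Neither cycle invokes the safeguard. These are the first and fourth rows of Table 3.1.

If $b<0$, every state other than $2_\pm$ leads to one of the cycles $(1_+,3_+,3_+)$ and $(1_-,3_-,3_-)$. The states $2_\pm$ lead to $3_-$ if $a_m<0$, and form a cycle of their own if $a_m>0$. These are the second and third rows.

Now assume that $a_3=0$. After an interpolation step the ratios $s/t$ and $c/t$ have opposite signs, and both are $\asymp l^p$. By (2.3) the multiplier is negative in Case 2 and positive in Case 3. Hence either Case 2 holds from some point on, or the search repeats Cases $1,3,3$ with a fixed sign of $l$.

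We next treat the cycles without bisection. Set $y_k=-\log e_k$. Here $l_{k+1}=t_k$ and $t^+\asymp l^wt$, where $w$ is $1$ or $p$. Therefore

$$\begin{pmatrix}y_{k+2}\\y_{k+1}\end{pmatrix}=A_w\begin{pmatrix}y_{k+1}\\y_k\end{pmatrix}+O(1),\qquad A_w=\begin{pmatrix}1&w\\1&0\end{pmatrix}.$$

If $a_3=0$, the matrix is always $A_p$, whose spectral radius is $\rho_1$. The cycles $(2_+,2_-)$ and $(2_+,3_-,2_-)$ give

$$A_1A_p=\begin{pmatrix}2&p\\1&p\end{pmatrix},\qquad A_1A_p^2=\begin{pmatrix}p+2&2p\\p+1&p\end{pmatrix},$$

whose spectral radii are $\rho_2^2$ and $\rho_3^3$. Theorem 2.3 supplies the growth condition in (3.2), and $y_k$ is nondecreasing, so the orders are as stated. In all three cases $u_k$ is $l_{k-1}$ or $l_{k-2}$. Since $|I_k|\sim|u_k|$, the search is free.

In the remaining cycles the search is trapped, by Theorem 2.2(c). In particular, a bisection step has $\log(1/|t_k|)=O(k)$. We claim that the step selected after a bisection satisfies

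$$t^+\asymp lt^\nu \tag{3.3}$$

for a fixed integer $\nu\ge1$. Granting this, the step after $t^+$ is $\asymp l^wt^+$, and it is the value of $l$ at the next bisection. Here $w=1$ if $a_3>0$ and $l>0$, and $w=p$ otherwise. Along the bisection steps we obtain

$$y_{k+3}=(w+1)y_k+O(k),$$

and (3.2) gives the order $(w+1)^{1/3}$.

It remains to prove (3.3). For $a_3>0$ it is contained in Table 3.2, so let $a_3=0$. The bisection steps $t$ have a fixed sign. If $a_mt^p<0$, then (2.3) selects $c$, and $\nu=p$. If $a_mt^p>0$, then (2.3) selects the average, and

$$\lambda=(2-p+o(1))\,a_mt^p.$$

A trapped search has $\lambda>0$, so we must have $p=2$ and $a_4>0$, and the leading terms of $c$ and $q$ cancel.

In this case $\phi$ is analytic, and so are its divided differences. By the implicit function theorem, $F(l,t)=\frac12(c+q)$ extends to an analytic function near $(0,0)$. Formulas (3.1) give $F(0,t)=0$ and

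$$q=2a_4l(l+t)^2+O(h^4),\qquad c=-2a_4lt(l+t)+O(h^4).$$

Thus there are analytic functions $R$ and $G$ with

$$F(l,t)=lR(t)+l^2G(l,t),\qquad R(t)=O(t^3),\qquad G(l,t)=a_4(l+t)+O(h^2).$$

If $R$ vanished identically, then $\lambda\sim a_4lt<0$, which is impossible in a trapped search. Hence $R(t)\asymp t^\nu$ for some $\nu\ge3$. Since $\log(1/|t_k|)=O(k)$, Theorem 2.3 shows that $l=o(t^\nu)$. Therefore $F\sim lR(t)$, and (3.3) holds. ■

The first two rows of Table 3.1, with $p=2$, give the generic result. We state it in the original variable.

**Theorem 3.3** *Let Assumption A hold, and let $\phi$ be $C^5$ near $\alpha^*$ with $\phi'''(\alpha^*)\ne0$. If $\phi^{(4)}(\alpha^*)>0$, the search is free and has order $\sqrt{2+\sqrt2}$. If $\phi^{(4)}(\alpha^*)<0$, the search is trapped. Its order is then $2^{1/3}$ if $\phi'''(\alpha^*)(\alpha_l-\alpha^*)$ is eventually positive, and $3^{1/3}$ if this quantity is eventually negative.*

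A trapped search loses more than one evaluation in three. Without the safeguard, the states $3_+$ and $3_-$ would repeat the secant step and the cubic step, with orders $1.618$ and $2$, although $\alpha_u$ would never move. Wasting every third evaluation would reduce these orders to $1.378$ and $1.587$. The further reduction to $1.260$ and $1.442$ occurs because the distant midpoint is used as a node in the next interpolation.

## 4 A Modified Trial Value Selection

The search is trapped when its interpolation steps stay on one side of the minimizer. To prevent this, we displace each step by slightly more than its error. Displacements that force a bracket to shrink have been used before. Mifflin and Strodiot [8] keep trial values away from the bracket points by a multiple of the squared length of the bracket, and Oliveira and Takahashi [11] move the false position point toward the midpoint. The displacement below is large enough to cross the minimizer at every late step, but too small to lower the order.

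**Modified Selection.** Fix $j\ge2$. Take as nodes the endpoints of $I_{k+1}$ and the $j-2$ finite endpoints most recently discarded, or as many as are available.

1. Let $P$ be the polynomial of least degree that matches $\phi$ and $\phi'$ at the nodes, and let $z$ minimize $P$ on $I_{k+1}$.
2. Let $d_1\le d_2\le\cdots$ be the distances from $z$ to the nodes, and set
$$r=\min\Big\{k\,d_1\prod_{i\ge2}(d_i/z)^2,\ \tfrac14|I_{k+1}|\Big\}. \tag{4.1}$$
3. Select the point at distance $r$ from $z$ toward the farther endpoint of $I_{k+1}$, breaking ties arbitrarily.

Here $z$ is a value of the original variable $\alpha$. Since $P$ satisfies (2.1), the point $z$ is interior to $I_{k+1}$, and thus $z>0$ and $P'(z)=0$. The selected point is also interior. We leave the updating rules and the safeguard unchanged, so the second stage still terminates for every $\eta>0$ and every continuously differentiable $\phi$.

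Let $\tau_j$ be the positive root of

$$\tau^j=\tau^{j-1}+2(\tau^{j-2}+\cdots+\tau+1). \tag{4.2}$$

Then $\tau_2=2$, $\tau_3=2.269\ldots$, and $\tau_j\to1+\sqrt2$. These are the known orders of the iterates of unsafeguarded Hermite interpolation [3, 13]. We show that the safeguarded search attains them at both ends of the interval.

**Theorem 4.1** *Suppose that the search with the modified selection satisfies Assumption A, and that $\phi$ is $C^{2j+1}$ near $\alpha^*$. Then there are finitely many bisection steps, the trial values eventually alternate about $\alpha^*$, and both $e_k$ and $|I_k|$ have order $\tau_j$.*

**Proof.** Each iteration discards one endpoint, so the nodes lie in $I_{k-j+3}$. The safeguard makes the lengths decrease geometrically, and hence $kd_j^2\to0$. The discarded nodes lie outside $I_{k+1}$, so $d_1$ is the distance to the nearer endpoint and $d_1\le\frac12|I_{k+1}|$. Since $z\to\alpha^*>0$, the first term in (4.1) is eventually the smaller one, and $r=o(d_1)$.

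Let $W$ be the monic polynomial with a double zero at each node. Differentiating the interpolation error and using $P'(z)=0$, we obtain

$$\phi'(z)=O\big(|W'(z)|+|W(z)|\big)=O(d_1d_2^2\cdots d_j^2)=O(r/k).$$

Since $\phi''(\alpha^*)>0$, it follows that $z-\alpha^*=o(r)$. The $d_i$ are therefore asymptotic to the distances from $\alpha^*$ to the nodes. Moreover, an interpolation step satisfies $|t_{k+1}|\sim r$ and lies on the same side of $\alpha^*$ as the farther endpoint.

The interval $I_{k+2}$ contains $\alpha^*$, so this step replaces the farther endpoint. Thus, for large $k$,

$$|I_{k+2}|=d_1+r\le\big(\tfrac12+o(1)\big)|I_{k+1}|<\delta|I_{k+1}|.$$

A bisection step also reduces the length by a factor below $\delta$. Hence the safeguard is eventually idle.

Since $t_{k+1}=o(d_1)$, the new trial value is both the lower endpoint and the nearer endpoint at the next iteration. It follows that eventually the trial values alternate about $\alpha^*$, the endpoints of $I_{k+1}$ are $\alpha_k$ and $\alpha_{k-1}$, and the nodes are the last $j$ trial values. With $y_k=-\log|t_k|$, (4.1) now gives

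$$y_{k+1}=y_k+2(y_{k-1}+\cdots+y_{k-j+1})+O(\log k).$$

We have $y_{k+1}-y_k\to\infty$, so (3.2) applies to the companion matrix of (4.2) and yields $y_k\asymp\tau_j^k$. Finally, $e_{k+1}=|t_k|$ and $|I_{k+1}|\sim|t_{k-1}|$. ■

For $j=3$ the nodes are $\alpha_l$, $\alpha_u$, and $\alpha_t$, so no additional data are needed. By (1.4), on a problem where the original search has order $2^{1/3}$, it needs asymptotically $3$ times as many evaluations as a search of order $\tau_2$, and about $3.5$ times as many as a search of order $\tau_3$.

## 5 Test Functions

We have yet to show that both trapped cycles can be reached from the actual initial data of the search, which are $\alpha_l=0$, $I_0=[0,\infty]$, and a trial value $\alpha_0$. We assume that any bounds imposed on the step contain $\alpha^*$ in their interior. The next result shows that even an excellent starting value can lead to the worst order.

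**Theorem 5.1** *Let $\mu\le\frac12$, and let $\phi$ be $C^5$ in a neighborhood of $[0,\alpha^*]$. Assume that $\phi''>0$ and $\phi'''>0$ on $[0,\alpha^*]$, that $\phi'(\alpha^*)=0$ and $\phi^{(4)}(\alpha^*)\ne0$, and that*

$$\kappa\equiv\frac{\alpha^*\phi''(\alpha^*)}{|\phi'(0)|}\ne2.$$

*Then there is an $\varepsilon_0>0$ such that Assumption A holds for every $\alpha_0\in(\alpha^*,\alpha^*+\varepsilon_0)$. For these starting values the order is $\sqrt{2+\sqrt2}$ if $\phi^{(4)}(\alpha^*)>0$. If $\phi^{(4)}(\alpha^*)<0$, the order is $2^{1/3}$ when $\kappa>2$ and $3^{1/3}$ when $\kappa<2$.*

**Proof.** Since $\phi'$ is strictly convex on $[0,\alpha^*]$, we have $\kappa>1$ and

$$\phi(\alpha^*)<\phi(0)+\tfrac12\alpha^*\phi'(0).$$

Let $\alpha_0=\alpha^*+\varepsilon$ with $\varepsilon>0$ small. Then $\alpha_0$ satisfies (1.1) and $\phi'(\alpha_0)>0$, so the second stage begins at once, in Case 2. The coefficient $\gamma$ in (2.5) is positive, and hence $H'(s)<0$. Thus $s<c<t$, and the secant step is selected. As $\varepsilon\to0$,

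$$l_1=\varepsilon,\qquad t_1=\varepsilon-\frac{\alpha_0\,\phi'(\alpha_0)}{\phi'(\alpha_0)-\phi'(0)}\sim(1-\kappa)\varepsilon.$$

The next iteration is in Case 1 if $\kappa>2$ and in Case 2 if $\kappa<2$. By (3.1),

$$c\sim2a_4(\kappa-1)(2-\kappa)\varepsilon^3. \tag{5.1}$$

In Case 1 we have $q/l\sim a_3(3-2\kappa)\varepsilon<0$, and in Case 2 we have $s/t\sim3a_3\varepsilon>0$. The selection in these cases does not involve $u$, so (2.3) applies, and in both cases it gives $t_2=c$. The safeguard does not intervene, because $|I_2|=O(\varepsilon)$.

All later intervals lie in $I_2$. The proof of Theorem 2.2 shows that $t_k/l_k=O(\varepsilon)$ for interpolation steps and $l_k/t_k=O(\varepsilon)$ for bisection steps, uniformly in $k\ge2$. Thus, if $\varepsilon$ is small enough, the sizes and signs in Table 3.2 are valid at every iteration $k\ge2$. By induction no $t_k$ is zero, and Assumption A holds.

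If $a_4>0$, Theorem 3.3 completes the proof. If $a_4<0$, then (5.1) shows that iteration 2 is in state $3_+$ when $\kappa>2$ and in state $3_-$ when $\kappa<2$. By Table 3.2, no later interpolation step changes the sign of $l$, and bisection steps leave $l$ unchanged. Theorem 3.3 again gives the order. ■

As an example, consider

$$\phi(\alpha)=3\log\big(2+e^{\alpha-\beta}\big)-\alpha,\qquad\beta>0. \tag{5.2}$$

Up to a shift and an additive constant, this is the logistic loss for one success in three trials. With $\sigma=e^{\alpha-\beta}/(2+e^{\alpha-\beta})$ we have

$$\phi'=3\sigma-1,\qquad\phi''=3\sigma(1-\sigma),\qquad\phi'''=(1-2\sigma)\phi'',\qquad\phi^{(4)}=(1-6\sigma+6\sigma^2)\phi''.$$

The minimizer is $\alpha^*=\beta$, where $\phi''=\frac23$ and $\phi^{(4)}=-\frac29$, and $\phi'''>0$ on $[0,\beta]$.

For $\beta=4$ we have $|\phi'(0)|<1$, so $\kappa>\frac83$, and the starting values of Theorem 5.1 give order $2^{1/3}$. Hence Theorem 2.3 is sharp, even for strictly convex analytic functions. For $\beta=1$ we have $|\phi'(0)|>\frac12$, so $\kappa<\frac43$, and the order is $3^{1/3}$. These two functions are translates of each other, so the order is not determined by the shape of $\phi$ near its minimizer.

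For several common objectives the sign of the fourth derivative is the same along every line on which the objective has positive curvature. It is positive for positive sums of exponentials of affine functions, and for logarithmic barriers of linear constraints. It is negative for logistic regression wherever all fitted probabilities lie in $[0.22,0.78]$. It is also negative for a sum of powers $|r_i|^\omega$ of nonzero affine residuals when $2<\omega<3$. In these last two situations, every search that satisfies Assumption A and has $\phi'''(\alpha^*)\ne0$ is trapped.

None of the six test functions in [10] belongs to this class. Two of them are symmetric about the minimizer, so that $\phi'''(\alpha^*)=0$, and the other four have $\phi^{(4)}(\alpha^*)>0$.
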